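# ONE LOCATION IS ENOUGH: DIMENSION-FREE IDENTIFICATION AND UNIFORMLY VALID INDEPENDENT SUBSPACE INFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear non-Gaussian models reveal latent causal structure through the subspace $\Omega$ of directions $w\in\mathbb R^p$ for which $w^\top\mathbf X$ is independent of a reference vector $\mathbf Z\in\mathbb R^q$. Recent work represents $\Omega$ as the null space of a matrix of low-order kernel moments, using $q(p-r)$ random locations, where $r$ is the cross-covariance rank. We show that one location of an explicit kernel is enough, in every dimension and for all non-Gaussian sources with finite variances. A single symmetric $p\times p$ moment matrix, formed from pairs of observations, has null space $\Omega$. Under a tail condition met by the usual source families, or for generic loadings, one location also suffices for the earlier unpaired matrix. The key step is the existence of a reference function that makes the paired matrix positive semidefinite with null space $\Omega$. This yields finite-sample inference for the generalized and transformed independent noise (GIN and TIN) conditions, together with consistent recovery of $\dim\Omega$.

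## 1 INTRODUCTION

Causal discovery from observational data depends on assumptions that make the causal structure identifiable. Linearity with non-Gaussian noise is among the most productive of these assumptions (Shimizu et al., 2006). When some variables are latent, much of the resulting information is carried by the independent transformation subspace
$$\Omega=\{w\in\mathbb R^p:\ w^\top\mathbf X\perp\!\!\!\perp\mathbf Z\}.$$
The GIN condition (Xie et al., 2020) compares $\Omega$ with the null space of the cross-covariance. The TIN condition (Dai et al., 2022) records its codimension.

Li et al. (2026) showed that, in this model, independence is equivalent to constancy of the conditional mean and variance. Anonymous (2026) turned that criterion into a linear operator with null space $\Omega$, and proved that finitely many random kernel locations preserve this null space. Their theorem uses $p-r$ locations for each coordinate of $\mathbf Z$, so the matrix has $q+q(p-r)(p+1)$ rows. Their tests need fourth moments and are valid pointwise and asymptotically.

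That location count allows for each location to reveal only one new dimension. The possibility cannot be dismissed by linear algebra, because a space of matrices can consist entirely of singular matrices without having a common null vector. We therefore ask:

*"Can a single reference function reveal every dependent direction at once?"*

Our answer rests on pairing. Given the sum of two independent observations, their difference has a second-moment matrix that is diagonal in the sources. Non-Gaussianity then allows one reference function to give every source of $\mathbf Z$ a positive weight. We make three contributions.

1. We prove that one positive semidefinite moment matrix characterizes $\Omega$ (Theorem 3.2), and that one random location identifies it (Theorem 3.5). The model assumptions are those of Anonymous (2026).
2. For their unpaired matrix, we reduce the number of locations to one, plus the loading rank of certain exceptional sub-Gaussian sources (Theorem 3.7).
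3. We give GIN and TIN procedures that are valid at every sample size. The GIN test is consistent against exactly those alternatives that a uniformly valid test can detect (Theorem 4.2). The TIN estimate is consistent under finite variances (Theorem 5.1).

## 2 PRELIMINARIES

**Notation.** We write $\mathbf M_j$ for the $j$th column of $\mathbf M$, $\|\cdot\|$ for the Euclidean or operator norm, and $\kappa_a=\kappa(\cdot,a)$ for a kernel section. Covariances between a scalar and a matrix are taken entrywise. Reference functions are bounded and Borel. Maps that are linear in a reference function are extended to complex functions by linearity. "Almost every" refers to Lebesgue measure.

**Definition 2.1 (Linear non-Gaussian model).** We have $\mathbf X=\mathbf{ME}\in\mathbb R^p$ and $\mathbf Z=\mathbf{NE}\in\mathbb R^q$, where $E_1,\dots,E_m$ are independent, centered and non-Gaussian, with variances $\sigma_j^2\in(0,\infty)$.

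Let $J=\{j:\mathbf N_j\ne0\}$. The Darmois–Skitovich theorem gives (Dai et al., 2022, Theorem 1; Anonymous, 2026, Equ. (12))
$$\Omega=\{w:\ w^\top\mathbf M_j=0\text{ for all }j\in J\}.\tag{1}$$
Put $k=p-\dim\Omega$ and $r=\operatorname{rank}\Sigma_{\mathbf{ZX}}$, where $\Sigma_{\mathbf{ZX}}=\operatorname{Cov}(\mathbf Z,\mathbf X)$. By definition $\mathrm{TIN}(\mathbf Z,\mathbf X)=k$, and GIN holds when $\ker\Sigma_{\mathbf{ZX}}=\Omega\neq\{0\}$.

**The unpaired moment matrix.** The *response block* of a reference function $f$ is the $(p+1)\times p$ matrix
$$\begin{pmatrix}\operatorname{Cov}(f(\mathbf Z),\mathbf X^\top)\\ \operatorname{Cov}(f(\mathbf Z),\mathbf{XX}^\top)\end{pmatrix}.$$
For a finite family $F$, the matrix $\mathbf L_F$ stacks $\Sigma_{\mathbf{ZX}}$ and the response blocks of all $f\in F$. By (1), every block annihilates $\Omega$. We call a kernel on $\mathbb R$ *admissible* if it is bounded and continuous, and the embedding $P\mapsto\int\kappa(x,\cdot)\,dP(x)$ maps probability measures injectively to real analytic functions.

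**Theorem 2.2 (Anonymous, 2026, Theorem 3.6).** *Under Def. 2.1, let $F$ contain at least $k-r$ sections of an admissible kernel for each coordinate of $\mathbf Z$. Then $\ker\mathbf L_F=\Omega$ for almost every choice of locations.*

Since $k$ is unknown, this calls for $p-r$ locations per coordinate. We also use the following classical extension of Cramér's theorem.

**Theorem 2.3 (Zinger & Linnik, 1955; see Linnik & Ostrovskii, 1977).** *Let $\phi_1,\dots,\phi_n$ be characteristic functions and $\alpha_1,\dots,\alpha_n>0$. If $\sum_j\alpha_j\log\phi_j(t)=-\gamma t^2$ for a constant $\gamma\ge0$ and all $t$ near $0$, then every $\phi_j$ is Gaussian, possibly degenerate.*

## 3 CHARACTERIZING THE INDEPENDENT SUBSPACE VIA ONE REFERENCE FUNCTION

Fix $u\in\mathbb R^q$ such that $b_j:=u^\top\mathbf N_j\neq0$ for every $j\in J$, and write $Z_u=u^\top\mathbf Z$. Almost every $u$ qualifies, and $u=1$ does when $q=1$. This elementary projection removes the factor $q$ from Theorem 2.2. The work lies in removing the factor $k-r$.

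**Definition 3.1 (Paired moment matrix).** Let $(\mathbf X',\mathbf Z')$ be an independent copy of $(\mathbf X,\mathbf Z)$. Set $\Delta=\mathbf X-\mathbf X'$ and $S=Z_u+Z_u'$. For $h:\mathbb R\to\mathbb R$, define
$$\mathbf B(h)=\tfrac12\operatorname{Cov}\big(h(S),\Delta\Delta^\top\big).$$

**Theorem 3.2 (A positive reference function).** *Under Def. 2.1, $\Omega\subseteq\ker\mathbf B(h)$ for every $h$. For every admissible kernel, some finite linear combination $h_\star$ of its sections satisfies*
$$\mathbf B(h_\star)=\sum_{j\in J}\beta_j\mathbf M_j\mathbf M_j^\top\qquad\text{with all }\beta_j>0 .$$
*The function $h_\star$ does not depend on $\mathbf M$. In particular, $\mathbf B(h_\star)\succeq0$ and*
$$w^\top\mathbf X\perp\!\!\!\perp\mathbf Z\iff w^\top\mathbf B(h_\star)w=0 .$$

The criterion of Li et al. (2026) provides a detecting function for each dependent direction. Theorem 3.2 provides one function that detects all of them, always with the same sign. Without pairing, this fails even for $p=q=1$.

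**Example 3.3.** *Let $E_2$ be a Rademacher variable. Let $E_1$ be symmetric, with $|E_1|=\sqrt2\pm1$ with probability $(\sqrt2\mp1)/(2\sqrt2)$. Both variances equal one. Put $X=E_1-E_2$ and $Z=E_1+E_2$, so that $r=0$ and $k=1$. If $|Z|=2\pm\sqrt2$, then $X^2=2$. If $Z=\pm\sqrt2$, then*
$$\mathbb E[X^2\mid Z]=\frac{(\sqrt2-1)(2+\sqrt2)^2+(\sqrt2+1)(2-\sqrt2)^2}{2\sqrt2}=2 .$$
*Thus $\operatorname{Cov}(f(Z),X^2)=0$ for every $f$, although $X$ and $Z$ are dependent.*

The function $h_\star$ depends on the distribution. To identify $\Omega$ without knowing the distribution, we use a kernel whose individual sections behave like generic functions.

**Definition 3.4 (Incommensurate kernel).** An incommensurate kernel is
$$\kappa(x,a)=\sum_{\nu\ge1}\lambda_\nu\cos\big(\omega_\nu(x-a)\big),$$
where the $\omega_\nu>0$ are dense in $(0,\infty)$ and linearly independent over $\mathbb Q$, and the $\lambda_\nu>0$ satisfy $\sum\lambda_\nu=1$ and $\sum\lambda_\nu e^{\omega_\nu}<\infty$.

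For example, enumerate the positive rationals as $(\varrho_\nu)$, and take $\omega_\nu=\varrho_\nu+\pi^{-\nu}$ and $\lambda_\nu\propto2^{-\nu}e^{-\omega_\nu}$. Linear independence follows from the transcendence of $\pi$.

Incommensurate kernels are admissible. Their embeddings extend holomorphically to $|\operatorname{Im}a|<1$, and the embedding map is injective because the spectral measure has full support (Sriperumbudur et al., 2010).

**Theorem 3.5 (Identification by one location).** *Assume Def. 2.1.*

*(i) If $\kappa$ is incommensurate, then for every $a$ outside a discrete subset of $\mathbb R$,*
$$\ker\mathbf B(\kappa_a)=\Omega,\qquad\operatorname{rank}\mathbf B(\kappa_a)=\mathrm{TIN}(\mathbf Z,\mathbf X).\tag{2}$$
*In particular, (2) holds almost surely when $(u,a)$ has a density.*

*(ii) If $\kappa$ is any admissible kernel and $K\ge k$, then $\ker\mathbf B\big(\sum_{i=1}^K\xi_i\kappa_{a_i}\big)=\Omega$ for almost every $(\xi,a)\in\mathbb R^{2K}$.*

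In part (i), one fixed kernel serves every model. Neither count can be lowered: covariance alone fails in Example 3.3, and $p$ rows are necessary when $\Omega=\{0\}$. By continuity of minors, (2) also holds for every sufficiently long truncation of the series, with a length that depends on the model.

We next return to the unpaired matrix of Theorem 2.2.

**Definition 3.6 (Regular source).** A source is *regular* if either

(a) it is not sub-Gaussian; or

(b) it has the law of an independent sum $U+G$, where $\Pr(|U|>x)=O(e^{-x^{\vartheta}})$ for some $\vartheta>2$, and $G$ is a finite mixture of possibly degenerate Gaussians.

Let $e$ be the rank of the columns $\mathbf M_j$ for which $j\in J$ and $E_j$ is not regular.

Bounded, Laplace, exponential, logistic, Student and generalized Gaussian sources are regular, as are finite Gaussian mixtures. So is every source in the experiments of Anonymous (2026).

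**Theorem 3.7 (The unpaired matrix).** *Assume Def. 2.1. Let $\kappa$ be incommensurate and $F=\{z\mapsto\kappa(u^\top z,a_i)\}_{i=1}^K$.*

*(i) If $K\ge\min\{k-r,\ 1+e\}$, then $\ker\mathbf L_F=\Omega$ for almost every choice of locations. In particular, $K=1$ suffices for regular sources.*

*(ii) Fix arbitrary source laws, $\mathbf M$, and the zero pattern of $\mathbf N$. For almost every $\mathbf N$ with that pattern, $K=1$ suffices for almost every $(u,a_1)$.*

Apply part (i) to each coordinate of $\mathbf Z$ and intersect the null spaces, using (1). For regular sources and an incommensurate kernel, this gives Theorem 2.2 in its original form with one location per coordinate.

## 4 TESTING THE GIN CONDITION

By Theorem 3.2, it suffices to examine quadratic forms $w^\top\mathbf B(h)w$. These involve only $w^\top\mathbf X$ and $\mathbf Z$, so independence gives their estimates an exact symmetry.

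Arrange $8n$ i.i.d. observations in $2n$ blocks of four. Block $i$ supplies independent copies $(\Delta_i,S_i)$ and $(\tilde\Delta_i,\tilde S_i)$ of $(\Delta,S)$. Define
$$\mathbf G_i(h)=\tfrac14\big(h(S_i)-h(\tilde S_i)\big)\big(\Delta_i\Delta_i^\top-\tilde\Delta_i\tilde\Delta_i^\top\big),$$
which has mean $\mathbf B(h)$. Blocks $1,\dots,n$ are reserved for testing. Let $\widehat{\mathbf B}(h)$ be the average of $\mathbf G_i(h)$ over the other $n$ blocks. For an incommensurate kernel, put
$$\mathcal F_n=\Big\{x\mapsto\sum_{\nu\le n}\lambda_\nu(y_\nu\cos\omega_\nu x+z_\nu\sin\omega_\nu x):\ y_\nu^2+z_\nu^2\le1\Big\}.$$

**Algorithm 1 (Split-sample statistics).**

1. Draw $(u,a)$ from a density, independently of the data. Let $h_n\in\mathcal F_n$ consist of the first $n$ terms of $\kappa_a$.
2. For $j=1,\dots,p$, let $\mathbf U_j$ contain the $j$ leading left singular vectors of $\widehat{\mathbf B}(h_n)$.
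3. Choose $\hat h_j\in\mathcal F_n$ to maximize $\lambda_{\min}(\mathbf U_j^\top\widehat{\mathbf B}(h)\mathbf U_j)$ to within $1/n$. This is a semidefinite program.
4. With $\mathbf A_{ij}=\mathbf U_j^\top\mathbf G_i(\hat h_j)\mathbf U_j$ and the convention $0/0=0$, return
$$T_j=\frac{\lambda_{\min}\big(\sum_{i\le n}\mathbf A_{ij}\big)}{\big\|\sum_{i\le n}\mathbf A_{ij}^2\big\|^{1/2}}.$$

**Proposition 4.1 (Finite-sample calibration).** *Let $(\mathbf X,\mathbf Z)$ have an arbitrary distribution. Suppose that $w^\top\mathbf X\perp\!\!\!\perp\mathbf Z$ for all $w$ in some subspace of codimension less than $j$. Then $\Pr(T_j>z)\le e^{-z^2/2}$ for all $n$ and all $z>0$.*

GIN forces $k=r\le k_0:=\min\{q,p-1\}$. For $\alpha\in(0,1)$, we therefore reject GIN when $T_{k_0+1}>\sqrt{2\log(1/\alpha)}$.

**Theorem 4.2 (Validity, consistency and their limit).**

*(i) For every $n$ and every distribution satisfying GIN, this test rejects with probability at most $\alpha$.*

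*(ii) Under Def. 2.1 with $k>k_0$, its power tends to one.*

*(iii) Suppose that a test has level $\alpha$, at a given sample size, over all models of Def. 2.1 that satisfy GIN. Then it rejects with probability at most $\alpha$ at every model with $k\le k_0$.*

The bootstrap test of Anonymous (2026) is also consistent against violations with $k\le k_0$. Part (iii) shows that such power is incompatible with uniform validity over Def. 2.1. The alternatives in their Settings I–III have $(k,k_0)=(2,1),(3,2),(2,1)$, so all are covered by part (ii).

## 5 TESTING THE TIN CONDITION

The same statistics estimate $k$. Put $\rho_i=\|\Delta_i\|^2+\|\tilde\Delta_i\|^2$ and
$$R_n=\frac{\sum_{i\le n}\rho_i}{(\sum_{i\le n}\rho_i^2)^{1/2}},\qquad\tau_n=\sqrt{2\log\max\{1/\alpha,R_n\}} .$$
The threshold $\tau_n$ grows at a rate adapted to the tails of the data. Let $\hat k$ be the largest $j$ such that $T_1,\dots,T_j$ all exceed $\tau_n$, with $\hat k=0$ if $T_1\le\tau_n$.

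**Theorem 5.1 (Confidence bound and exact recovery).** *Under Def. 2.1, $\Pr(\hat k\le k)\ge1-\alpha$ for every $n$, and $\Pr(\hat k=k)\to1$.*

By comparison, the guarantee of Anonymous (2026, Equ. (25)) requires fourth moments, is asymptotic, and allows a limiting overestimation probability of $\alpha$.

## 6 CONCLUSION

One kernel location identifies the independent transformation subspace of any linear non-Gaussian model with finite variances. The underlying positivity also gives uniformly valid inference.

Two questions remain open. We do not know whether one location of the Gaussian kernel always suffices, or whether the term $e$ can be removed for the unpaired matrix. Our results are theoretical. We report no experiments, and the split-sample tests may have less power than bootstrap tests at moderate sample sizes.

## REFERENCES

Anonymous. The blessing of linear non-Gaussian models: Powerful independent subspace inference for latent-variable causal discovery. Submitted to ICLR 2027, 2026.

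R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, 27, 1956.

M. Belkin, L. Rademacher, and J. Voss. Blind signal separation in the presence of Gaussian noise. *COLT*, 2013.

R. L. Berger. Multiparameter hypothesis testing and acceptance sampling. *Technometrics*, 24, 1982.

K. Chwialkowski, A. Ramdas, D. Sejdinovic, and A. Gretton. Fast two-sample testing with analytic representations of probability measures. *NeurIPS*, 2015.

H. Dai, P. Spirtes, and K. Zhang. Independence testing-based approach to causal discovery under measurement error and linear non-Gaussian models. *NeurIPS*, 2022.

B. Efron. Student's t-test under symmetry conditions. *J. Amer. Statist. Assoc.*, 64, 1969.

H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 37, 1962.

N. Goyal, S. Vempala, and Y. Xiao. Fourier PCA and robust tensor decomposition. *STOC*, 2014.

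W. Jitkrittum, Z. Szabó, and A. Gretton. An adaptive test of independence with analytic kernel embeddings. *ICML*, 2017.

A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

Y. Li, X. Wang, B. Sun, Y. Xia, and K. Zhang. Independence test for linear non-Gaussian data and applications in causal discovery. *ICLR*, 2026.

Yu. V. Linnik and I. V. Ostrovskii. *Decomposition of Random Variables and Vectors*. AMS, 1977.

E. Lukacs. A characterization of the normal distribution. *Ann. Math. Statist.*, 13, 1942.

G. Mesters, A. Ribot, A. Seigal, and P. Zwiernik. Causal discovery under mean independence and linearity. arXiv:2605.04381, 2026.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 7, 2006.

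B. K. Sriperumbudur, A. Gretton, K. Fukumizu, B. Schölkopf, and G. R. G. Lanckriet. Hilbert space embeddings and metrics on probability measures. *JMLR*, 11, 2010.

F. Xie, R. Cai, B. Huang, C. Glymour, Z. Hao, and K. Zhang. Generalized independent noise condition for estimating latent variable causal graphs. *NeurIPS*, 2020.

A. Yeredor. Blind source separation via the second characteristic function. *Signal Processing*, 80, 2000.

A. A. Zinger and Yu. V. Linnik. On an analytic generalization of a theorem of Cramér and its application. *Vestnik Leningrad. Univ.*, 10, 1955.

## APPENDIX OVERVIEW

- Appendix A proves the results on the paired matrix.
- Appendix B treats the unpaired matrix.
- Appendix C proves the guarantees for GIN and TIN.
- Appendix D reviews earlier work.

## A PROOFS FOR THE PAIRED MATRIX

**Proof of Theorem 3.2.** Put $\delta_j=E_j-E_j'$. Exchanging $E_j$ and $E_j'$ for a single index $j$ preserves the joint law and $S$, and changes the sign of $\delta_j$ only. Hence $\mathbb E[\delta_j\delta_lh(S)]=0$ for $j\ne l$, and
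$$\mathbf B(h)=\sum_{j\in J}\beta_j(h)\mathbf M_j\mathbf M_j^\top,\qquad\beta_j(h)=\tfrac12\operatorname{Cov}(h(S),\delta_j^2).\tag{3}$$
Indices outside $J$ contribute nothing, because $\delta_j$ is then independent of $S$. By (1), $\Omega\subseteq\ker\mathbf B(h)$. We may assume $J\neq\emptyset$.

Let $\phi_j$ and $\phi$ be the characteristic functions of $E_j$ and $Z_u$, and let $\psi_j=\log\phi_j$ near zero. Expanding the square gives
$$\tfrac12\mathbb E\big[\delta_j^2e^{it(E_j+E_j')}\big]=-\phi_j''(t)\phi_j(t)+\phi_j'(t)^2=-\phi_j(t)^2\psi_j''(t).$$
Therefore, for small $t$,
$$\beta_j(e^{it\,\cdot})=-\phi(t)^2\big(\psi_j''(b_jt)+\sigma_j^2\big).\tag{4}$$

Suppose that the linear span of $\{(\beta_j(\kappa_a))_{j\in J}:a\in\mathbb R\}$ misses the open positive orthant. A separating hyperplane gives coefficients $\alpha_j\ge0$, not all zero, with $\sum_j\alpha_j\beta_j(\kappa_a)=0$ for every $a$. The finite signed measure $A\mapsto\sum_j\alpha_j\beta_j(\mathbf 1_A)$ has total mass zero and zero embedding. Its positive and negative parts thus have equal masses and equal embeddings, so it vanishes.

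By (4), $\sum_j\alpha_j(\psi_j''(b_jt)+\sigma_j^2)=0$ near zero. Integrating twice, with $\psi_j(0)=\psi_j'(0)=0$, yields
$$\sum_{j\in J}\frac{\alpha_j}{b_j^2}\,\psi_j(b_jt)=-\frac{t^2}2\sum_{j\in J}\alpha_j\sigma_j^2 .$$
Theorem 2.3 makes $E_j$ Gaussian whenever $\alpha_j>0$, a contradiction. Hence some finite combination $h_\star$ has $\beta_j(h_\star)>0$ for all $j\in J$. The functionals $\beta_j$ do not involve $\mathbf M$. The final equivalence follows from (1) and (3). □

**Lemma A.1 (One section is generic).** *Let $\kappa$ be incommensurate, let $\mu$ be a finite $\mathbb R^D$-valued Borel measure on $\mathbb R$, and let $\mathcal S=\{\int h\,d\mu:h\text{ bounded Borel}\}$. If a polynomial $P$ is not identically zero on $\mathcal S$, then $P(\int\kappa_a\,d\mu)\ne0$ for all $a$ outside a discrete set.*

**Proof.** The function $a\mapsto P(\int\kappa_a\,d\mu)$ is real analytic, so it suffices to show that it is not identically zero. Suppose that it is. On the product torus $(\mathbb R/2\pi\mathbb Z)^{\mathbb N}$, define the continuous map
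$$\Phi(\theta)=\sum_\nu\lambda_\nu\int\cos(\omega_\nu x-\theta_\nu)\,d\mu(x)\in\mathcal S .$$
Since the frequencies are rationally independent, Kronecker's theorem says that the line $\{(\omega_\nu a)_\nu:a\in\mathbb R\}$ has dense projection onto every finite set of coordinates. The line is thus dense in the product torus, and $P\circ\Phi\equiv0$.

The vectors $g(\omega,\theta)=\int\sin(\omega x-\theta)\,d\mu(x)$, for $\omega>0$ and $\theta\in\mathbb R$, span $\mathcal S$. Indeed, if $v$ is orthogonal to all of them, then $v^\top\mu$ has zero Fourier transform, so $v\perp\mathcal S$. Choose a basis of $\mathcal S$ among these vectors. By continuity of $g$ and density of the frequencies, we may take it to be $g(\omega_{\nu_i},\theta^0_i)$, $i\le\dim\mathcal S$, with distinct indices $\nu_i$.

Vary the coordinates $\theta_{\nu_i}$ near $\theta_i^0$ and hold the others fixed. The partial derivatives of $\Phi$ at the base point are $\lambda_{\nu_i}g(\omega_{\nu_i},\theta_i^0)$, which form a basis of $\mathcal S$. By the inverse function theorem, the image of $\Phi$ contains a nonempty open subset of $\mathcal S$. Then $P$ vanishes on $\mathcal S$, a contradiction. □

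The next observation is standard for spaces of matrices (Flanders, 1962).

**Lemma A.2.** *If $\mathbf Cw=0$ and $\mathbf C'w\notin\operatorname{im}\mathbf C$, then $\operatorname{rank}(\mathbf C+\varepsilon\mathbf C')>\operatorname{rank}\mathbf C$ for all small $\varepsilon\ne0$.*

**Proof.** Let the vectors $\mathbf Cv_i$ form a basis of $\operatorname{im}\mathbf C$. For small $\varepsilon\neq0$, the vectors $(\mathbf C+\varepsilon\mathbf C')v_i$ together with $(\mathbf C+\varepsilon\mathbf C')w/\varepsilon=\mathbf C'w$ are linearly independent. □

**Proof of Theorem 3.5.** Since $\Omega\subseteq\ker\mathbf B(h)$, it suffices to find a nonzero $k\times k$ minor. The case $k=0$ is trivial.

(i) By Theorem 3.2, some such minor $P$ is nonzero at $\mathbf B(h_\star)$. Apply Lemma A.1 to $P$ and the measure $A\mapsto\mathbf B(\mathbf 1_A)$.

(ii) Suppose $\operatorname{rank}\mathbf B(h)<k$, and choose $w\in\ker\mathbf B(h)\setminus\Omega$. Since $w^\top\mathbf B(h_\star)w>0$, some section has $w^\top\mathbf B(\kappa_a)w\ne0$. By symmetry $\operatorname{im}\mathbf B(h)\subseteq w^\perp$, so $\mathbf B(\kappa_a)w\notin\operatorname{im}\mathbf B(h)$. By Lemma A.2, adding a small multiple of $\kappa_a$ to $h$ raises the rank. Starting from $h=0$, we reach rank $k$ with at most $k$ sections. The corresponding minor is a nonzero real analytic function of $(\xi,a)$, so its zero set is null. □

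## B PROOFS FOR THE UNPAIRED MATRIX

We first show that a constant conditional second moment excludes sources of type (a). Sources of type (b) are then handled by a complex exponential tilt.

**Lemma B.1.** *Let $\xi_1,\dots,\xi_l$ be independent with finite variances, not necessarily centered. Put $W=\sum\xi_j$ and $Y=\sum c_j\xi_j$, with all $c_j\ne0$. Suppose that, for a constant $v$,*
$$\mathbb E[Y^2e^{itW}]=v\,\mathbb E[e^{itW}]\quad\text{for all }t\text{ near }0.\tag{5}$$
*Then each cumulant generating function $\Lambda_j(s)=\log\mathbb Ee^{s\xi_j}$ is finite on $\mathbb R$, and $\Lambda_j''\le v/c_j^2$. In particular, each $\xi_j$ is sub-Gaussian.*

**Proof.** *Step 1: all moments exist.* Suppose all $\xi_j$ have moments of order $2n$. By (5), the Fourier transform of the finite positive measure $A\mapsto\mathbb E[Y^2\mathbf 1\{W\in A\}]$ is $2n$ times differentiable at zero. Hence $\mathbb E[Y^2W^{2n}]<\infty$. Restrict to an event of positive probability, independent of $\xi_j$, on which the other variables are bounded. There, $Y^2W^{2n}$ is at least a positive multiple of $\xi_j^{2n+2}$ when $|\xi_j|$ is large. Thus $\mathbb E\xi_j^{2n+2}<\infty$, and induction applies.

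*Step 2: some exponential moment exists.* Let $\eta_j=\xi_j-\mathbb E\xi_j$. Define the formal power series
$$f_j(s)=\sum_n\frac{\mathbb E\eta_j^n}{n!}s^n,\qquad\ell_j=\log f_j,\qquad H=s\,\mathbb EY+\sum_jc_j\ell_j .$$
Dividing (5) by $\mathbb Ee^{itW}$ and taking Taylor coefficients in $s=it$ gives the formal identity
$$\sum_jc_j^2\ell_j''+(H')^2=v.\tag{6}$$

Write $[s^n]$ for the coefficient of $s^n$. Fix an even $N$, and set
$$x_n=\max_j\frac{\mathbb E|\eta_j|^n}{n!},\qquad Q=\sum_{n=2}^Nx_ns^n,\qquad\bar Q=s+\frac Q{1-Q}.$$
Constants below do not depend on $N$. For $1\le n\le N$, the logarithmic series gives
$$|[s^n]H|\le C_0[s^n]\bar Q,\qquad|[s^n](\ell_j-f_j)|\le[s^n]\bar Q^2 .$$
For $3\le n\le N$, compare coefficients of $s^{n-2}$ in (6). Since $i(n-i)\le n(n-1)$ for $1\le i<n$,
$$\Big|\sum_jc_j^2[s^n]\ell_j\Big|\le C_0^2[s^n]\bar Q^2 .$$
For even $n$, all $[s^n]f_j$ are nonnegative and their maximum is $x_n$. Hence there is $C\ge1$ with $x_n\le C[s^n]\bar Q^2$ for all even $n$ between $2$ and $N$. The case $n=2$ follows by enlarging $C$, because $[s^2]\bar Q^2=1$.

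For odd $n$, Cauchy–Schwarz gives $x_n\le2\sqrt{x_{n-1}x_{n+1}}$. Thus $x_ns^n\le x_{n-1}s^{n-1}+x_{n+1}s^{n+1}$ for $s>0$. Summing over $n$,
$$Q(s)\le3C\,\bar Q(s)^2\qquad\text{whenever }s>0\text{ and }Q(s)<1 .$$
Let $\varepsilon=1/(28C)$. If $Q(s)=\varepsilon$ for some $s\in(0,\varepsilon]$, then $\bar Q(s)\le3\varepsilon$ and $\varepsilon\le27C\varepsilon^2<\varepsilon$, which is impossible. By continuity, $Q(\varepsilon)<\varepsilon$ for every $N$. Therefore $\mathbb Ee^{\varepsilon|\eta_j|}<\infty$.

*Step 3: all exponential moments exist.* Let $I$ be the interior of the interval on which all $\Lambda_j$ are finite. It contains $0$ by Step 2. Analytic continuation of (5) gives
$$\mathbb E[Y^2e^{zW}]=v\,\mathbb E[e^{zW}],\qquad\operatorname{Re}z\in I.\tag{7}$$
For real $z$, this reads $\sum c_j^2\Lambda_j''+(\sum c_j\Lambda_j')^2=v$. Hence $0\le\Lambda_j''\le v/c_j^2$ on $I$.

Suppose $I$ has a finite endpoint $s_*$. Then $\Lambda_j,\Lambda_j',\Lambda_j''$ stay bounded as $s\to s_*$, and Fatou's lemma gives $\mathbb E[(1+\xi_j^2)e^{s_*\xi_j}]<\infty$. For $s$ between $0$ and $s_*$ we have $e^{sW}\le1+e^{s_*W}$, so dominated convergence extends (7) to $\operatorname{Re}z=s_*$. Tilt each law by $e^{s_*x}$. The tilted variables are independent, have finite variances, and satisfy (5). By Steps 1 and 2, all $\Lambda_j$ are finite near $s_*$, a contradiction. Thus $I=\mathbb R$. □

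For an entire moment generating function $f$, we regard $\Lambda'=f'/f$ and $\Lambda''$ as meromorphic functions. Let
$$\Gamma=\{s\in\mathbb C:|s|<1,\ |\operatorname{Im}s|>|\operatorname{Re}s|\}.$$

**Lemma B.2.** *Let $E$ be a non-Gaussian source of type (b). There is $\gamma<\operatorname{Var}E$ such that, for each real $b\ne0$, $\Lambda_E''(bRs)\to\gamma$ in planar measure on $\Gamma$ as $R\to\infty$.*

**Proof.** Since $\Gamma=-\Gamma$, we may take $b=1$. We have $\Lambda_E''=\Lambda_U''+\Lambda_G''$.

The moment generating function of $U$ is entire of order at most $\vartheta/(\vartheta-1)<2$. Its zeros $\zeta$, counted with multiplicity, therefore number $O(R^\chi)$ in $|\zeta|\le R$ for some $\chi<2$. Hadamard's factorization gives
$$\Lambda_U''(z)=-\sum_\zeta(z-\zeta)^{-2},\qquad\sum_\zeta|\zeta|^{-2}<\infty .$$
Remove from $\{|z|<R\}$ the unit discs centered at the zeros. The removed area is $o(R^2)$. On the remainder, $\sum_{|\zeta|\le2R}|z-\zeta|^{-2}$ has integral $O(R^\chi\log R)=o(R^2)$. The other zeros contribute at most $4\sum_{|\zeta|>2R}|\zeta|^{-2}=o(1)$ at each point. By Markov's inequality, $\Lambda_U''(Rs)\to0$ in measure.

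The moment generating function of $G$ is $\sum_i\pi_i\exp(\mu_iz+v_iz^2/2)$, with $\pi_i>0$ and distinct pairs $(\mu_i,v_i)$. Fix $s\in\Gamma$ with $\operatorname{Re}s\ne0$, and note that $\operatorname{Re}s^2<0$. Among the terms with the smallest $v_i$, select the one with the largest $\mu_i\operatorname{Re}s$. Along $z=Rs$, the ratio of any other term to the selected one tends to zero exponentially, together with its first two derivatives. Hence $\Lambda_G''(Rs)\to\gamma:=\min_iv_i$.

Finally, $\operatorname{Var}E$ is the sum of $\operatorname{Var}U$, $\sum\pi_iv_i$ and the variance of the component means. It is at least $\gamma$, with equality only if $U$ is constant and $G$ has one component. That would make $E$ Gaussian. □

**Proof of Theorem 3.7.** Let $\mathbf C(h)$ be the response block of $h(Z_u)$, and let $\mathcal C$ be the real linear space of all these blocks. Define
$$V=\{w:w^\top\mathbf M_j=0\text{ for every }j\in J\text{ with }E_j\text{ not sub-Gaussian}\},$$
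$$V_0=\{w\in V:w^\top\mathbf M_j=0\text{ for every }j\in J\text{ with }E_j\text{ not regular}\}.$$
Then $\Omega\subseteq V_0\subseteq V$ and $\dim(V/V_0)\le e$.

*Step 1: if $\mathbf C\in\mathcal C$ has maximal rank, then $\ker\mathbf C\subseteq V$.* Let $w\in\ker\mathbf C$ and $\mathbf C'\in\mathcal C$. By Lemma A.2, $\mathbf C'w=\mathbf Cy$ for some $y$. Let $\mathbf D$ and $\mathbf D'$ be the lower $p\times p$ blocks of $\mathbf C$ and $\mathbf C'$. They are symmetric, so
$$w^\top\mathbf D'w=w^\top\mathbf Dy=(\mathbf Dw)^\top y=0 .$$
Thus $\operatorname{Cov}(h(Z_u),(w^\top\mathbf X)^2)=0$ for every $h$.

Let $J_w=\{j\in J:w^\top\mathbf M_j\ne0\}$, and take $h=e^{it\,\cdot}$. The sources outside $J$ are centered and independent of the others, so they drop out of this covariance. The sources in $J\setminus J_w$ contribute a common factor, which is nonzero for small $t$. What remains is (5) for $\xi_j=b_jE_j$ and $c_j=w^\top\mathbf M_j/b_j$, $j\in J_w$. By Lemma B.1 these sources are sub-Gaussian, so $w\in V$.

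*Step 2: there is a nonzero polynomial on $\mathcal C$ off whose zero set $\ker\mathbf C\cap V_0=\Omega$.* Assume $V_0\ne\Omega$, since otherwise there is nothing to prove. Let the $d$ columns of $\mathbf R$ form a basis of a complement of $\Omega$ in $V_0$. Put $\mathbf y_j=\mathbf R^\top\mathbf M_j$, and let $J_0\subseteq J$ index the regular sub-Gaussian sources. Then $\mathbf y_j=0$ for $j\in J\setminus J_0$, and by (1) the $\mathbf y_j$ with $j\in J_0$ span $\mathbb R^d$.

Write $\mathbf C^{\mathbf R}=\operatorname{diag}(1,\mathbf R^\top)\,\mathbf C\mathbf R$, which is the response block for $\mathbf R^\top\mathbf X$. Take $s=it$ with $t$ small, and $h=e^{s\,\cdot}/\mathbb Ee^{sZ_u}$. Independence of the sources gives
$$\mathbf C^{\mathbf R}(h)=\begin{pmatrix}\mathbf m(s)^\top\\ \mathbf H(s)+\mathbf m(s)\mathbf m(s)^\top\end{pmatrix},\tag{8}$$
where
$$\mathbf m(s)=\sum_{j\in J_0}\Lambda_j'(b_js)\mathbf y_j,\qquad\mathbf H(s)=\sum_{j\in J_0}\big(\Lambda_j''(b_js)-\sigma_j^2\big)\mathbf y_j\mathbf y_j^\top ,$$
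and $\Lambda_j$ is now the cumulant generating function of $E_j$. The right side of (8) is meromorphic on $\mathbb C$. On a segment it lies in the complexification of $\{\mathbf C^{\mathbf R}:\mathbf C\in\mathcal C\}$. By the identity theorem, it lies there wherever it is defined.

By Lemma B.2, there is a point $s$ at which every $\Lambda_j''(b_js)$, $j\in J_0$, is finite and has real part less than $\sigma_j^2$. For nonzero $x\in\mathbb C^d$,
$$\operatorname{Re}\big(x^*\mathbf H(s)x\big)=\sum_{j\in J_0}\big(\operatorname{Re}\Lambda_j''(b_js)-\sigma_j^2\big)|\mathbf y_j^\top x|^2<0 ,$$
so $\mathbf H(s)$ is invertible. A null vector $x$ of (8) satisfies $\mathbf m(s)^\top x=0$, hence $\mathbf H(s)x=0$, hence $x=0$. Some $d\times d$ minor of $\mathbf C^{\mathbf R}$ is therefore a nonzero polynomial on the complexification, and so also on $\mathcal C$. Where this minor is nonzero, $\mathbf{CR}$ is injective and $\ker\mathbf C\cap V_0=\Omega$.

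*Step 3: counting locations.* Multiply the polynomial of Step 2 by a minor that witnesses the maximal rank in $\mathcal C$, and apply Lemma A.1. For $a$ outside a discrete set, $\ker\mathbf C(\kappa_a)$ lies in $V$ and meets $V_0$ in $\Omega$. Hence
$$\dim\big(\ker\mathbf C(\kappa_a)/\Omega\big)\le e.\tag{9}$$

Next, every $w\notin\Omega$ has $\mathbf C(h)w\ne0$ for some $h$. Otherwise $w^\top\mathbf X$ would have zero conditional mean and constant conditional second moment given $Z_u$. Then $\mathbb E[(w^\top\Delta)^2\mid Z_u,Z_u']$ would be constant, contradicting $w^\top\mathbf B(h_\star)w>0$. By Lemma A.1, $\mathbf C(\kappa_a)w\neq0$ for almost every $a$. So almost every additional location lowers the dimension of the current null space, until that space equals $\Omega$.

The covariance rows leave an excess dimension of $k-r$. By (9), the first location leaves an excess of at most $e$. Part (i) follows from Fubini's theorem.

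*Step 4: generic loadings.* Repeat Step 2 with $V$ in place of $V_0$, and let $J_0$ index all sub-Gaussian sources in $J$. Instead of using Lemma B.2, take $s=1$. The polynomial $g\mapsto\det\sum_{j\in J_0}g_j\mathbf y_j\mathbf y_j^\top$ is positive at $g=(1,\dots,1)$. By non-Gaussianity, each $\Lambda_j''$ is a nonconstant real analytic function, so the range of $b\mapsto(\Lambda_j''(b_j)-\sigma_j^2)_{j\in J_0}$ contains an open box. Thus $\det\mathbf H(1)$ is a nonzero real analytic function of $b$, and $\mathbf H(1)$ is invertible for almost every $b$. For such $b$, Step 3 gives $\ker\mathbf C(\kappa_a)=\Omega$ outside a discrete set of $a$.

If $u$ has no zero entry, then $\mathbf N\mapsto(u^\top\mathbf N_j)_{j\in J}$ is a surjective linear map on the matrices supported on the given pattern. The preimage of a null set is null. Fubini's theorem proves part (ii). □

## C PROOFS FOR GIN AND TIN INFERENCE

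**Proof of Proposition 4.1.** Condition on $(u,a)$ and the training blocks, which fixes $\mathbf U_j$ and $\hat h_j$. By a dimension count, there is a unit vector $v$ such that $w=\mathbf U_jv$ satisfies $w^\top\mathbf X\perp\!\!\!\perp\mathbf Z$. Put
$$y_i=v^\top\mathbf A_{ij}v=\tfrac14\big(\hat h_j(S_i)-\hat h_j(\tilde S_i)\big)\big((w^\top\Delta_i)^2-(w^\top\tilde\Delta_i)^2\big).$$
The four variables $S_i,\tilde S_i,w^\top\Delta_i,w^\top\tilde\Delta_i$ are independent. Exchanging the first two preserves their joint law and negates $y_i$. Hence the $y_i$ are independent and symmetric.

We have $\sum y_i\ge\lambda_{\min}(\sum\mathbf A_{ij})$ and $\sum y_i^2\le\sum\|\mathbf A_{ij}v\|^2\le\|\sum\mathbf A_{ij}^2\|$. So $T_j>z$ implies $\sum y_i>z(\sum y_i^2)^{1/2}$. Conditionally on the $|y_i|$, Hoeffding's inequality for random signs bounds the probability of this event by $e^{-z^2/2}$. □

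**Lemma C.1.** *Assume Def. 2.1 and $\mathbf M\ne0$. Then $R_n\to\infty$ in probability. For almost every $(u,a)$, there is $c>0$ such that $\Pr(T_j\ge cR_n\mid u,a)\to1$ for all $1\le j\le k$.*

**Proof.** Since $0<\mathbb E\rho_1<\infty$, we have $n^{-1}\sum\rho_i\to\mathbb E\rho_1$ and $n^{-1}\max\rho_i\to0$ in probability. Thus $R_n^2\ge\sum\rho_i/\max\rho_i\to\infty$.

Fix $(u,a)$ satisfying (2), with $b_j\neq0$ for all $j\in J$. By linearity,
$$\mathbb E\sup_{h\in\mathcal F_n}\|(\widehat{\mathbf B}-\mathbf B)(h)\|\le\sum_\nu\lambda_\nu\Big(\mathbb E\|(\widehat{\mathbf B}-\mathbf B)(\cos\omega_\nu\cdot)\|+\mathbb E\|(\widehat{\mathbf B}-\mathbf B)(\sin\omega_\nu\cdot)\|\Big).\tag{10}$$
For $|h|\le1$ we have $\|\mathbf G_i(h)\|\le\rho_i$. Each expectation on the right of (10) is therefore at most $2\mathbb E\rho_1$, and it tends to zero by the $L^1$ law of large numbers. So (10) tends to zero. The same holds for the average over the testing blocks.

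Since $h_n\to\kappa_a$ uniformly, $\widehat{\mathbf B}(h_n)\to\mathbf B(\kappa_a)$ in probability. The limit has rank $k$ and range $\Omega^\perp$. Let $\Pi$ be the orthogonal projection onto $\Omega^\perp$. The $k$ leading singular values stay away from zero and $(\mathbf I-\Pi)\widehat{\mathbf B}(h_n)\to0$, so $(\mathbf I-\Pi)\mathbf U_j\to0$ in probability for $j\le k$.

Truncate and rescale the series for $h_\star$ in Theorem 3.2. Positive definiteness on $\Omega^\perp$ is an open condition, and every $\mathbf B(h)$ annihilates $\Omega$. We thus obtain $n_0$, $h_0\in\mathcal F_{n_0}$ and $\gamma>0$ with $\mathbf B(h_0)\succeq\gamma\Pi$. For $n\ge n_0$, the function $h_0$ is feasible in line 3 of Algorithm 1, so
$$\lambda_{\min}\big(\mathbf U_j^\top\widehat{\mathbf B}(\hat h_j)\mathbf U_j\big)\ge\gamma-o_p(1),\qquad j\le k .$$
Uniform convergence on both halves of the sample gives $\lambda_{\min}(n^{-1}\sum_i\mathbf A_{ij})\ge\gamma-o_p(1)$. Since $\|\sum_i\mathbf A_{ij}^2\|\le\sum\rho_i^2$, the claim follows with $c=\gamma/(2\mathbb E\rho_1)$. □

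**Proof of Theorem 4.2.** (i) Under GIN, $\ker\Sigma_{\mathbf{ZX}}$ consists of independent directions and has codimension at most $k_0$. Apply Proposition 4.1 with $j=k_0+1$.

(ii) Here $k_0+1\le k$, so $T_{k_0+1}\to\infty$ in probability by Lemma C.1.

(iii) If $k=0$, the model itself satisfies GIN. Otherwise, let the columns of $\mathbf O\in\mathbb R^{p\times k}$ form an orthonormal basis of $\Omega^\perp$. Introduce $k$ new independent sources $\mathbf F=(F_1,\dots,F_k)^\top$. Each equals $0$ with probability $1-\varepsilon$ and is a random sign otherwise. Since $k\le q$, we may define
$$\mathbf X_\varepsilon=\mathbf X+\mathbf{OF},\qquad\mathbf Z_\varepsilon=\mathbf Z+\begin{pmatrix}\mathbf F\\0\end{pmatrix}.$$
This pair satisfies Def. 2.1, and by (1) its independent subspace is still $\Omega\ne\{0\}$. Moreover,
$$\Sigma_{\mathbf Z_\varepsilon\mathbf X_\varepsilon}\mathbf O=\Sigma_{\mathbf{ZX}}\mathbf O+\varepsilon\begin{pmatrix}\mathbf I_k\\0\end{pmatrix}$$
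has rank $k$ for all but finitely many $\varepsilon$. For these values, GIN holds. A sample of size $N$ from this model agrees with a sample from the original model with probability at least $1-Nk\varepsilon$. The rejection probability at the original model is thus at most $\alpha+Nk\varepsilon$. Let $\varepsilon\to0$. □

**Proof of Theorem 5.1.** The event $\hat k>k$ requires $k<p$ and $T_{k+1}>\tau_n\ge\sqrt{2\log(1/\alpha)}$. By Proposition 4.1, it has probability at most $\alpha$.

If $\mathbf M=0$, then $\hat k=k=0$. Otherwise, Lemma C.1 gives $\tau_n\to\infty$ and $\tau_n/R_n\to0$ in probability. For every $z>0$,
$$\Pr(\hat k>k)\le e^{-z^2/2}+\Pr(\tau_n<z),$$
so $\Pr(\hat k>k)\to0$. The same lemma gives $\Pr(T_j>\tau_n)\to1$ for each $j\le k$, so $\Pr(\hat k<k)\to0$. □

## D RELATED WORK

**Independent-noise constraints.** The closest work is Anonymous (2026), to whom the matrix $\mathbf L_F$ and its finite-location theorem are due. It builds on the scalar criterion of Li et al. (2026). Dai et al. (2022) recover $k$ from stacked cumulants under a genericity condition. Mesters et al. (2026) study generic identification of causal orders under mean independence, which is a different target.

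**Moment matrices that are diagonal in the sources.** The calculation behind (4) goes back to Lukacs (1942). Hessians of the log characteristic function were used for source separation by Yeredor (2000) and Goyal et al. (2014). Belkin et al. (2013) obtain positive source weights from fourth cumulants, assuming invertible mixing and nonzero kurtoses. Theorem 3.2 obtains positivity from Theorem 2.3 by convex duality and needs neither assumption. The passage from moments to analyticity in Lemma B.1 follows a classical pattern in characterization theory (Kagan et al., 1973).

**Random kernel locations.** Chwialkowski et al. (2015) and Jitkrittum et al. (2017) use analyticity to show that one random location detects a nonzero embedding. Preserving a rank requires avoiding the zero set of a nonlinear polynomial, which is what Lemma A.1 provides. Our kernel is an infinite, weighted relative of the Fourier features of Rahimi & Recht (2007).

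**Finite-sample calibration.** Proposition 4.1 combines sample splitting with the intersection–union principle (Berger, 1982) and self-normalization under sign symmetry (Efron, 1969). Its consistency in the present problem comes from Theorem 3.2. The contamination argument in Theorem 4.2(iii) is of the type introduced by Bahadur & Savage (1956).
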